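\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Remark}[Lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\He}{d_{\mathrm{H}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\labelenumi}{(\alph{enumi})}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Total Variation Bounds\\ for Maxima of Cox Extremal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cox extremal processes are known to lie in the max-domain of attraction of mixed moving maxima processes. We show that the convergence holds in total variation and find its exact order. For log Gaussian intensities we also determine how the error depends on the domain of observation. In the standard models, the maximum of $n$ copies is asymptotically indistinguishable from its max-stable limit on a cube if and only if the cube has volume $o(n^2)$.
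\end{abstract}

{\small
\noindent\textit{Keywords}: Cox extremal process; growing domain; log Gaussian Cox process; max-domain of attraction; mixed moving maxima; total variation\\
\noindent\textit{2020 MSC}: Primary 60G70, 60G55; Secondary 60G60}

\section{Introduction}

In environmental applications, max-stable random fields are fitted to pointwise maxima over finite blocks of observations, such as annual maxima of daily rainfall. The limit theorems behind this practice fix the region and let the block length tend to infinity. Gridded data, however, may cover a very large region while the block length stays moderate. One would therefore like to know how close block maxima are to their limit, and on how large a region they remain close.

A model for the underlying daily observations was proposed by \citet{dss}. Their \emph{Cox extremal process} $Y$ is a maximum of storms whose centres occur with a random spatial intensity $\Psi$, taken to be log Gaussian in applications. Their main result (Theorem~7 there) states that the rescaled maximum $Y^{(n)}$ of $n$ independent copies of $Y$ converges weakly in $C(\R^d)$ to a mixed moving maxima process $Z$. \citet{ds} reach the same conclusion for a thinned variant. Both results are qualitative and concern fixed compact sets. Convergence of maxima in total variation has been studied for random vectors by \citet{kr}, \citet{hp} and \citet{fpr}, the latter under differentiability conditions on the copula. Error bounds for the Poisson approximation of superpositions and of Cox processes are given, among others, by \citet{cx}, \citet{dv} and \citet{ad}. To our knowledge, none of this work identifies the domains on which $Z$ approximates $Y^{(n)}$.

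This article strengthens the theorem of \citet{dss} in two ways. First, under weaker assumptions than theirs, the convergence holds in total variation on compact sets, at an explicit rate that is exact outside a degenerate case. Second, if $\log\Psi$ is Gaussian with covariance function $\Sigma$, then
\begin{align}\label{eq:intro}
\TV\big(Y^{(n)}|_K,\,Z|_K\big)\asymp\min\bigg\{1,\ \frac1n\Big(\int_K\int_K\Sigma(t-t')^2\d t\d t'\Big)^{1/2}\bigg\}
\end{align}
uniformly in $n$ and in cubes $K$ of side at least one. The upper bound needs no further assumption on the storms and no decay of $\Sigma$. The lower bound holds under conditions that cover Gaussian and boundedly supported storms, all square integrable $\Sigma$, and the usual long-range dependent models.

Section~\ref{sec:model} recalls the model. Fixed domains are treated in Section~\ref{sec:fixed}, and Section~\ref{sec:large} contains \eqref{eq:intro} and its consequences. Open questions are collected in Section~\ref{sec:disc}. Proofs and auxiliary results can be found in Appendix~\ref{sec:app}.

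\section{Model specification}\label{sec:model}

We write $PP(\nu)$ for the law of the Poisson process with intensity measure $\nu$, and $CP(\Lambda)$ for the law of the Cox process directed by $\Lambda$. The closed ball of radius $r$ around $t$ is $B_r(t)$, the origin is $o$, the volume of $K$ is $|K|$, and $K^+=K\oplus B_1(o)$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

\medskip
\textbf{Cox extremal processes.} The \emph{storm process} $X$ is non-negative and sample-continuous on $\R^d$. As in \citet{dss}, we assume throughout that $\P(X>0\text{ on }B_r(o))>0$ for some $r>0$, and that
\begin{align}\label{eq:X}
w_K(s)=\E\sup_{t\in K}X(t-s)\quad\text{is integrable over $\R^d$ for every compact }K.
\end{align}
The \emph{intensity process} $\Psi$ is stationary, jointly measurable and non-negative, with $0<\E\Psi(o)<\infty$. It need not be continuous or strictly positive. We put $f(h)=\E X(h)$ and rescale $X$ and $\Psi$ so that
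\[
\int f(h)\d h=1,\qquad \E\Psi(o)=1 .
\]
This is equivalent to the choice of scaling constants in Theorem~7 of \citet{dss}.

Let $\lambda$ be the measure $\mathrm ds\,u^{-2}\mathrm du\,\mathrm d\P_X$ on $\mathbb S=\R^d\times(0,\infty)\times C(\R^d)$. For a function $\psi\ge0$ with $\int w_K\psi<\infty$ for all compact $K$, define
\[
M_\psi(t)=\bigvee_i u_iX_i(t-s_i),\qquad \sum_i\delta_{(s_i,u_i,X_i)}\sim PP(\psi\lambda),
\]
where $\psi$ acts on the location $s$ and an empty maximum is zero. On a compact set only finitely many storms exceed any given positive level, so $M_\psi$ is continuous. The Cox extremal process and its max-stable counterpart are
\[
Y=M_\Psi\qquad\text{and}\qquad Z=M_1 .
\]
Taking maxima of independent fields adds their intensities, and $aM_\psi$ has the law of $M_{a\psi}$. Hence, for i.i.d.\ copies $Y_i$ of $Y$ and $\Psi_i$ of $\Psi$,
\[
Y^{(n)}=\frac1n\bigvee_{i=1}^nY_i\stackrel{d}{=}M_{\bar\Psi_n},\qquad \bar\Psi_n=\frac1n\sum_{i=1}^n\Psi_i .
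\]

\textbf{Distances.} For a non-empty compact set $K$, let $P_{n,K}$ and $Q_K$ be the laws of $Y^{(n)}$ and $Z$ in $C(K)$. For laws $P,Q$ with densities $p,q$ we use
\[
\TV(P,Q)=\frac12\int|p-q|,\qquad \He^2(P,Q)=\int(\sqrt p-\sqrt q)^2,\qquad \KL(P\|Q)=\int p\log\frac pq .
\]

\textbf{Storms above a given field.} The full point processes behind $Y^{(n)}$ and $Z$ are in general mutually singular, because their infinitely many small storms reveal the intensity. We therefore compare only those storms that exceed an independent field. The function $b_K^y$ below is the correcting factor from Lemma~10 of \citet{dss}, where it is used for inference; see also \citet{de}.

\begin{Lemma}\label{lem:floor}
\begin{enumerate}
\item There are $\rho\in(0,1]$ and $\kappa>0$, depending only on $\P_X$, such that $f\ge\kappa$ on $B_\rho(o)$ and
\[
\P\Big(\inf_{B_\rho(t)}M_\psi<1/x\Big)\le\exp\Big(-\kappa x\int_{B_\rho(t)}\psi\Big),\qquad x>0,\ t\in\R^d .
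\]
\item Let $y\in C(K)$ be strictly positive, and let $\mathbb S_y$ be the set of storms with $uX(t-s)>y(t)$ for some $t\in K$. On $K$, the field $y\vee M_\psi$ is a function of the points in $\mathbb S_y$. The measure $\lambda|_{\mathbb S_y}$ is finite, and its location marginal has the density
\[
b_K^y(s)=\E\sup_{t\in K}\frac{X(t-s)}{y(t)} .
\]
\end{enumerate}
\end{Lemma}

\section{Convergence in total variation on a fixed domain}\label{sec:fixed}

We need a version for Cox processes of the classical bound of \citet{lecam}. Put $\phi(x)=x^2/(1+x)$. On $[0,\infty)$ this function is increasing and convex, and $\phi(ax)\le(1\vee a)^2\phi(x)$.

\begin{Lemma}\label{lem:lecam}
If $\Lambda$ is a random measure on $\mathbb S$ with $\E\Lambda(\mathbb S)<\infty$, then
$\TV(CP(\Lambda),PP(\E\Lambda))\le4\,\E\phi(\Lambda(\mathbb S))$.
\end{Lemma}

Given $\Psi$, the variable $Y(t)$ is Fr\'echet distributed with scale
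\[
H(t)=\int f(t-s)\Psi(s)\d s .
\]
The tail of $H=H(o)$, which has mean one, determines the speed of convergence of the whole field.

\begin{Theorem}[Strong Max-Domain of Attraction]\label{thm:fixed}
Let $r_n=\E[H^2/(n+H)]$. Then $r_n\to0$, and for every compact $K$ there is a constant $C_K$ such that
\[
\TV(P_{n,K},Q_K)\le C_K\,r_n,\qquad n\ge1 .
\]
Unless $H=1$ almost surely, there is also $c>0$ such that $\TV(P_{n,K},Q_K)\ge c\,r_n$ for all $n$ and $K$.
\end{Theorem}

\begin{Remark}
Convergence in total variation on all compact sets implies weak convergence in $C(\R^d)$, so Theorem~\ref{thm:fixed} contains Theorem~7 of \citet{dss}. If $\E\Psi(o)^p<\infty$ for some $p\in(1,2]$, then $r_n=O(n^{1-p})$. We have $r_n\asymp1/n$ if and only if $\E H^2<\infty$.
\end{Remark}

\section{Log Gaussian intensity processes on large domains}\label{sec:large}

In this section $\Psi=\exp(W-\sigma^2/2)$, where $W$ is a centred, stationary and sample-continuous Gaussian field with covariance function $\Sigma$ and variance $\sigma^2=\Sigma(o)>0$. We measure the size of a domain by the Hilbert--Schmidt norm of the covariance operator,
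\[
D(K)=\Big(\int_K\int_K\Sigma(t-t')^2\d t\d t'\Big)^{1/2}.
\]

\subsection{A general upper bound}

Summing the bound of Lemma~\ref{lem:lecam} over $n$ copies gives an error of order $|K|^2/n$, even if only storms above a fixed severity are counted. The next result replaces this by $D(K)/n$.

\begin{Proposition}[Poisson Approximation]\label{prop:cox}
Let $\nu$ be a finite measure on $\mathbb S$ with location marginal $\beta$. Then, for all $n\ge1$,
\[
\KL\big(CP(\bar\Psi_n\nu)\,\|\,PP(\nu)\big)\le\frac{2e^{19\sigma^2}}{n^2}\iint\Sigma(s-s')^2\,\beta(\mathrm ds)\,\beta(\mathrm ds').
\]
\end{Proposition}

The proof first reduces the problem to a single copy by the Fisher information method of \citet{khj}. It then follows the posterior covariance of $\Psi$ as the observation rate grows, in the spirit of the stochastic localization of \citet{eldan}. This covariance can be controlled because the posterior of $W$ is log-concave, a fact familiar from \citet{msw}.

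Discarding all storms below a deterministic level would cost a factor $\log|K|$. Instead, we split the sample into two halves and use the maximum of each half as the field $y$ in Lemma~\ref{lem:floor}(b) for the other half.

\begin{Theorem}[Upper Bound]\label{thm:upper}
There is a constant $C_X$, depending only on $\P_X$, such that for all $n\ge2$ and all compact $K$,
\[
\TV(P_{n,K},Q_K)\le\He(P_{n,K},Q_K)\le C_X\,e^{11\sigma^2}\,\frac{D(K^+)}{n}.
\]
Moreover, if $D(K_n^+)=O(n)$, then $P_{n,K_n}$ is contiguous to $Q_{K_n}$. That is, $Q_{K_n}(E_n)\to0$ implies $P_{n,K_n}(E_n)\to0$.
\end{Theorem}

\subsection{Exact order and critical size of the domain}

For the converse we assume that
\begin{align}\label{eq:decay}
\sup_{h\in\R^d}\,(1+\|h\|)^{\gamma}\,\E X(h)<\infty\quad\text{for some }\gamma>6d,
\end{align}
and that at least one of the following holds:
\begin{align}
&\Sigma\text{ is square integrable over }\R^d,\label{eq:short}\\
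&\Sigma(h)\text{ is a non-negative, non-increasing function of }\|h\|.\label{eq:mono}
\end{align}
We can now state the main result.

\begin{Theorem}[Exact Order]\label{thm:main}
Assume \eqref{eq:decay}, and \eqref{eq:short} or \eqref{eq:mono}. There are constants $c,C>0$, depending only on the laws of $X$ and $W$, such that for all $n\ge1$ and all cubes $K=[0,L]^d$ with $L\ge1$,
\[
c\min\Big\{1,\frac{D(K)}n\Big\}\le\TV(P_{n,K},Q_K)\le\He(P_{n,K},Q_K)\le C\min\Big\{1,\frac{D(K)}n\Big\}.
\]
Under \eqref{eq:short} we have $D(K)\asymp|K|^{1/2}$ and, in addition, $1-\TV(P_{n,K},Q_K)\le Cn|K|^{-1/2}$.
\end{Theorem}

The lower bound uses only the excursion set of the field at level one. No storm centres need to be identified.

\begin{Corollary}[Critical Size]\label{cor:crit}
Under the assumptions of Theorem~\ref{thm:main}, let $K_n=[0,L_n]^d$ with $L_n\ge1$.
\begin{enumerate}
\item For $k_n\ge1$ independent blocks, $\TV(P_{n,K_n}^{\otimes k_n},Q_{K_n}^{\otimes k_n})\to0$ if and only if $k_nD(K_n)^2=o(n^2)$.
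\item Under \eqref{eq:short}, the distance $\TV(P_{n,K_n},Q_{K_n})$ tends to $0$ if and only if $|K_n|/n^2\to0$, and to $1$ if and only if $|K_n|/n^2\to\infty$. Further, $P_{n,K_n}$ is contiguous to $Q_{K_n}$ if and only if $|K_n|=O(n^2)$.
\end{enumerate}
\end{Corollary}

\textbf{Examples.} Condition \eqref{eq:decay} holds for storms supported in a fixed ball and for the Gaussian storms of \citet{smith}. The Whittle--Mat\'ern and stable covariance functions satisfy \eqref{eq:short}. For these models, which are the ones used by \citet{dss}, the critical volume is therefore $n^2$. The Cauchy model $\Sigma(h)=\sigma^2(1+\|h\|^2)^{-\alpha/2}$ satisfies \eqref{eq:mono}, and
\[
D([0,L]^d)^2\asymp
\begin{cases}
L^d,&\alpha>d/2,\\
L^d\log(1+L),&\alpha=d/2,\\
L^{2(d-\alpha)},&0<\alpha<d/2 .
\end{cases}
\]
Thus long-range dependence reduces the critical size only for $\alpha\le d/2$, although $\Sigma$ fails to be integrable for all $\alpha\le d$.

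\begin{Remark}\label{rem:df}
Distribution functions do not detect the critical size. For every compact $K$ and every strictly positive $y\in C(K)$,
\[
0\le\P(Y^{(n)}\le y\text{ on }K)-\P(Z\le y\text{ on }K)\le(e^{\sigma^2}-1)/n .
\]
\end{Remark}

\section{Discussion}\label{sec:disc}

Our results say when block maxima of a Cox extremal process may be treated as exactly max-stable. In the standard models, $k$ blocks of length $n$ on a cube $K$ may be treated in this way precisely when $k|K|=o(n^2)$. In that regime, every test or confidence region has the same asymptotic level for the block maxima as for the limiting model. If $|K|/n^2\to\infty$, the area of a single excursion set separates the two laws.

Several questions remain open. We do not identify the limit of the distance when $|K|/n^2$ tends to a positive constant. We do not know how far \eqref{eq:decay}--\eqref{eq:mono}, which enter only the lower bounds, can be relaxed. Finally, the proof of Proposition~\ref{prop:cox} relies on log-concavity and on the independence of the $\Psi_i$, so general or serially dependent intensities would need further arguments.

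\appendix
\section{Appendix}\label{sec:app}

\subsection{Preliminaries}

The quantities $\TV$, $\He^2$ and $\KL$ are jointly convex, and they do not increase when the same Markov kernel is applied to both laws. We have
\begin{gather}
\tfrac12\He^2\le\TV\le\He\le\sqrt{\KL},\qquad 1-\tfrac12\He^2(P^{\otimes k},Q^{\otimes k})=\big(1-\tfrac12\He^2(P,Q)\big)^k,\label{eq:dist}\\
P(E)\log\big(1/Q(E)\big)\le\KL(P\|Q)+\log2\quad\text{for every event }E.\label{eq:contig}
\end{gather}
The natural coupling gives $\TV(PP(g\nu),PP(g'\nu))\le\int|g-g'|\d\nu$. We also use three known inequalities.

First, let $\Pi$ be a product of Poisson laws with means $\beta_1,\dots,\beta_J$, and let $g>0$ be a probability density with respect to $\Pi$. By \citet[Corollary~4]{bl} and the tensorization of entropy,
\begin{align}\label{eq:lsi}
\int g\log g\d\Pi\le\sum_j\beta_j\int\frac{(g(\cdot+e_j)-g)^2}{g}\d\Pi ,
\end{align}
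where $e_j$ is the $j$th unit vector.

Second, let $\mu$ be a law on $\R^J$ with density proportional to $e^{-V}$, where $V\in C^2$ and $\nabla^2V\succeq I$. By \citet[Theorem~4.1]{brl},
\begin{align}\label{eq:BL}
\Var_\mu F\le\int\|\nabla F\|^2\d\mu,\qquad F\in C^1\cap L^2(\mu).
\end{align}

Third, for martingale differences $d_j$ and $p\ge2$, the square function inequality \citep{burk} and Minkowski's inequality give
\begin{align}\label{eq:burk}
\Big\|\sum_jd_j\Big\|_p^2\le C_p\sum_j\|d_j\|_p^2 .
\end{align}
Here and below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

\subsection{Proofs}

\subsubsection{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Lemma~\ref{lem:floor}]
(a) By continuity there are $\rho\in(0,1]$ and $\delta>0$ with $p=\P(X\ge\delta\text{ on }B_{2\rho}(o))>0$. Put $\kappa=p\delta$, so that $f\ge\kappa$ on $B_{2\rho}(o)$. Consider the storms with $s\in B_\rho(t)$, $u\ge1/(\delta x)$ and $X\ge\delta$ on $B_{2\rho}(o)$. Each of them is at least $1/x$ on $B_\rho(t)$, and their number is Poisson distributed with mean $\kappa x\int_{B_\rho(t)}\psi$.

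(b) Storms outside $\mathbb S_y$ do not affect $y\vee M_\psi$ on $K$. A storm lies in $\mathbb S_y$ if and only if $1/u<\sup_{t\in K}X(t-s)/y(t)$, and $u\mapsto1/u$ maps $u^{-2}\mathrm du$ to Lebesgue measure. This gives the density $b^y_K$. It is integrable because $b_K^y\le w_K/\min_Ky$.
\end{proof}

\subsubsection{Proofs for Section~\ref{sec:fixed}}

\begin{proof}[Proof of Lemma~\ref{lem:lecam}]
For a measure $\nu$ of finite mass $x$, let $\ell(\nu)$ be the signed measure that gives mass $1-x$ to the empty configuration and equals $\nu$ on one-point configurations. Splitting into configurations with zero, one and more points, we find that $PP(\nu)-\ell(\nu)$ has variation norm
\[
(e^{-x}-1+x)+x(1-e^{-x})+(1-e^{-x}-xe^{-x})=2x(1-e^{-x})\le4\phi(x).
\]
Since $\E\ell(\Lambda)=\ell(\E\Lambda)$, the distance in question is at most $2\E\phi(\Lambda(\mathbb S))+2\phi(\E\Lambda(\mathbb S))$. Jensen's inequality finishes the proof.
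\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Dominated convergence gives $r_n\to0$, and Jensen's inequality gives $r_n\ge1/(n+1)$.

\emph{Upper bound.} We may assume $n\ge2$. Constants may depend on $K$. Let $Z_j$ be i.i.d.\ copies of $Z$, independent of the $Y_j$, and put
\[
A_i=\frac1n\Big(\bigvee_{j<i}Y_j\vee\bigvee_{i<j\le n}Z_j\Big),\qquad\eta_i=1/\inf_KA_i\in(0,\infty].
\]
Replacing one copy at a time yields
\begin{align}\label{eq:lind}
\TV(P_{n,K},Q_K)\le\sum_{i=1}^n\TV\big((A_i\vee Y_i/n)|_K,\,(A_i\vee Z_i/n)|_K\big).
\end{align}
Let $\xi=\kappa\int_{B_\rho(o)}\Psi$ and $c_0=1-\E e^{-\xi}>0$. By convexity, $e^{-v\E\xi}\le\E e^{-v\xi}\le1-c_0v$ for $v\in[0,1]$. Covering $K$ by finitely many balls of radius $\rho$, we obtain from Lemma~\ref{lem:floor}(a)
\[
\P(\eta_i>x)\le C(1-c_0x/n)^{n-1}\le Ce^{-c_0x/2},\qquad0<x\le n .
\]
Hence $\P(\eta_i>n)\le Cn^{-2}$ and $\E[(1\vee\eta_i)^2\ind_{\{\eta_i\le n\}}]\le C$.

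Now condition on $A_i=y$ with $\eta_i\le n$. The storms of $Y_i/n$ in $\mathbb S_y$ form a Cox process whose directing measure has mass at most $\eta_iG/n$, where $G=\int w_K\Psi_i$. The storms of $Z_i/n$ in $\mathbb S_y$ form the Poisson process with the same mean measure. By Lemmas~\ref{lem:floor}(b) and~\ref{lem:lecam}, the conditional distance is at most $4(1\vee\eta_i)^2\,\E\phi(G/n)$. So \eqref{eq:lind} is at most $C/n+Cn\,\E\phi(G/n)$.

If $\|t-s\|\le\rho$, then $w_K(s)\le w_{K^+}(t)$ and $f(t-s)\ge\kappa$. Thus $w_K(s)\le\int v(t)f(t-s)\d t$ with the integrable function $v=w_{K^+}/(\kappa|B_\rho(o)|)$, and therefore $\int w_K\Psi\le\int v(t)H(t)\d t$. Jensen's inequality and stationarity give $\E\phi(G/n)\le C\,\E\phi(H/n)=Cr_n/n$. This proves the upper bound.

\emph{Lower bound.} We use $e^{-x}-1+x\ge x^2/(2+|x|)$ with $x=(H-1)/n$, followed by Bernoulli's inequality. For $t\in K$,
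\begin{align}\label{eq:margin}
\P(Y^{(n)}(t)\le1)-\P(Z(t)\le1)=e^{-1}\Big(\big(\E e^{-(H-1)/n}\big)^n-1\Big)\ge e^{-1}r_n',
\end{align}
where $r_n'=\E[(H-1)^2/(2n+|H-1|)]$. If $H$ is not degenerate, then $r_n'\ge r_1'/n>0$. Splitting at $H=2$ gives $r_n\le4/n+8r_n'\le(4/r_1'+8)r_n'$.
\end{proof}

\subsubsection{Proofs for Section~\ref{sec:large}}

Recall that $\E\Psi(o)^q=e^{q(q-1)\sigma^2/2}$ for all real $q$.

\begin{proof}[Proof of Proposition~\ref{prop:cox}]
\emph{Step 1: discretization.} Choose measurable maps $\pi:\R^d\to\R^d$ with finite range that converge pointwise to the identity. Then $\int\E|\Psi(\pi(s))-\Psi(s)|\,\beta(\mathrm ds)\to0$, so $CP((\bar\Psi_n\circ\pi)\nu)\to CP(\bar\Psi_n\nu)$ in total variation. Relative entropy is lower semicontinuous, and $\Sigma$ is bounded and continuous. It therefore suffices to prove the bound for $\Psi\circ\pi$, with $\Sigma(\pi(s)-\pi(s'))$ on the right-hand side.

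Let $s_1,\dots,s_J$ be the values of $\pi$ for which $\beta_j=\beta(\pi^{-1}\{s_j\})>0$, and put $\Sigma_{jl}=\Sigma(s_j-s_l)$. Given the numbers of points above the cells $\pi^{-1}\{s_j\}$, the Cox and the Poisson process have the same law. So we need only compare these numbers. For the Poisson process they have the law $\Pi$ from \eqref{eq:lsi}. For the Cox process they form a vector $N$ whose entries are conditionally independent and Poisson distributed with means $\beta_j\Lambda_j$, where $\Lambda_j=\bar\Psi_n(s_j)$.

\emph{Step 2: reduction to one copy.} The density of $N$ with respect to $\Pi$ is
\[
g(k)=\E\prod_j\Lambda_j^{k_j}e^{-\beta_j(\Lambda_j-1)},
\]
and $g(k+e_j)/g(k)=\E[\Lambda_j\mid N=k]$. By \eqref{eq:lsi}, the relative entropy is at most $\sum_j\beta_j\Var\E[\Lambda_j\mid N]$.

Put $\xi_j=\Psi(s_j)$. Given $\xi$, let $N_\tau$ have independent Poisson entries with means $\tau\beta_j\xi_j$. We can realize $\Lambda=n^{-1}\sum_i\xi^{(i)}$ and $N=\sum_iN^{(i)}$ with i.i.d.\ copies $(\xi^{(i)},N^{(i)})$ of $(\xi,N_{1/n})$. Conditioning on all the $N^{(i)}$ instead of their sum can only increase the variance of the conditional expectation. By independence,
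\begin{align}\label{eq:onecopy}
\int g\log g\d\Pi\le\frac1n\sum_j\beta_j\Var\E[\xi_j\mid N_{1/n}].
\end{align}

\emph{Step 3: growth of the posterior mean.} Let $G_\tau(k)=\E\prod_j\xi_j^{k_j}e^{-\tau\beta_j\xi_j}$. Then
\[
p(k):=\P(N_\tau=k)=G_\tau(k)\prod_j\frac{(\tau\beta_j)^{k_j}}{k_j!},\qquad\partial_\tau G_\tau(k)=-\sum_l\beta_lG_\tau(k+e_l).
\]
The first two moments and the covariances of $\xi$ given $N_\tau=k$ are
\[
m_j=\frac{G_\tau(k+e_j)}{G_\tau(k)},\qquad m_{jl}=\frac{G_\tau(k+e_j+e_l)}{G_\tau(k)},\qquad\Gamma_{jl}=m_{jl}-m_jm_l .
\]
Fix $j$ and put $F_l(k)=p\,m_{jl}^2/m_l$, with $F_l(k)=0$ if $k$ has a negative entry. Differentiation gives
\begin{align*}
\partial_\tau(p\,m_j^2)(k)&=\sum_l\beta_l\big[F_l(k-e_l)-2p\,m_jm_{jl}+p\,m_j^2m_l\big]\\
&=\sum_l\beta_l\big[p\,\Gamma_{jl}^2/m_l+F_l(k-e_l)-F_l(k)\big].
\end{align*}
Sum over all $k$ with $k_1+\dots+k_J\le r$. The terms in $F_l$ telescope to a non-positive number. At $\tau=0$ the sum of $p\,m_j^2$ equals one. Integrating in $\tau$ and letting $r\to\infty$, we obtain
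\begin{align}\label{eq:flow}
\Var\E[\xi_j\mid N_{1/n}]\le\int_0^{1/n}\sum_l\beta_l\,\E\big[\Gamma_{jl}^2/m_l\big]\d\tau ,
\end{align}
where the posterior moments are evaluated at $k=N_\tau$.

\emph{Step 4: the posterior covariance.} Write $(W(s_j))_j=Bz$ with a standard normal vector $z$ and $BB^\top=(\Sigma_{jl})$. Given $N_\tau=k$, the density of $z$ is proportional to $e^{-V}$, where
\[
V(z)=\tfrac12\|z\|^2-\sum_jk_j(Bz)_j+\tau\sum_j\beta_je^{(Bz)_j-\sigma^2/2}.
\]
The last sum is convex, so $\nabla^2V\succeq I$. Applying \eqref{eq:BL} to $\sum_ja_j\xi_j$ gives
\[
\sum_{j,l}a_ja_l\Gamma_{jl}\le\sum_{j,l}a_ja_l\Sigma_{jl}m_{jl},\qquad a\in\R^J .
\]
Thus $0\preceq\Gamma\preceq(\Sigma_{jl}m_{jl})_{j,l}$. Put $\omega_j=1\vee m_j^{-1}$ and multiply both matrices from the left and from the right by $\mathrm{diag}(\sqrt{\beta_j\omega_j})$. This preserves the order. Since $0\preceq A\preceq A'$ implies $\tr A^2\le\tr AA'\le\tr A'^2$, we get
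\[
\sum_{j,l}\beta_j\beta_l\frac{\Gamma_{jl}^2}{m_l}\le\sum_{j,l}\beta_j\beta_l\,\omega_j\omega_l\,\Gamma_{jl}^2\le\sum_{j,l}\beta_j\beta_l\,\Sigma_{jl}^2\,\omega_j\omega_l\,m_{jl}^2 .
\]
The conditional Jensen inequality gives $\E\omega_j^4\le1+\E\xi_j^{-4}\le2e^{10\sigma^2}$ and $\E m_{jl}^4\le\E\xi_j^8=e^{28\sigma^2}$. By H\"older's inequality, $\E[\omega_j\omega_lm_{jl}^2]\le2e^{19\sigma^2}$ for every $\tau$. Inserting this into \eqref{eq:flow} and \eqref{eq:onecopy} proves the claim.
\end{proof}

For integrable functions $b,b'$ define
\[
\langle b,b'\rangle_\Sigma=\iint\Sigma(s-s')^2\,b(s)\,b'(s')\d s\d s' .
\]
This form is translation invariant and, by the Schur product theorem, positive semi-definite. Its seminorm satisfies $\|\ind_K\|_\Sigma=D(K)$. The Cauchy--Schwarz inequality gives
\begin{align}\label{eq:shift}
\langle\ind_{K-h},\ind_{K-h'}\rangle_\Sigma\le D(K)^2,\qquad h,h'\in\R^d .
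\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants depend only on $\P_X$. Write $n=n_1+n_2$ with $\theta_i=n_i/n\ge1/3$. Take independent fields $A_1,A_2,Z_1,Z_2$, where $A_i$ has the law of $M_{\theta_i\bar\Psi_{n_i}}$ and $Z_i$ has the law of $M_{\theta_i}$. On $K$, the fields $A_1\vee A_2$ and $Z_1\vee Z_2$ have the laws $P_{n,K}$ and $Q_K$. Let $P'$ be the law of $A_1\vee Z_2$ on $K$.

Let $A$ stand for $A_1$ or $Z_2$, and put $\eta(t)=1/\inf_{B_\rho(t)}A$. Integrating the tail bound of Lemma~\ref{lem:floor}(a) and applying Jensen's inequality to $x\mapsto x^{-2}$, we find
\begin{align}\label{eq:eta}
\E\eta(t)^2\le18\,(\kappa|B_\rho(o)|)^{-2}\,\E\Psi(o)^{-2}=Ce^{3\sigma^2}.
\end{align}
In particular, $A$ is almost surely strictly positive.

Given $A_1=y$, apply Lemma~\ref{lem:floor}(b) and Proposition~\ref{prop:cox} with $n_2$ copies and $\nu=\theta_2\lambda|_{\mathbb S_y}$. Given $Z_2=y$, do the same with $n_1$ copies and $\nu=\theta_1\lambda|_{\mathbb S_y}$. Since $\theta_i/n_i=1/n$, convexity yields
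\begin{align}\label{eq:twoKL}
\KL(P_{n,K}\|P')\le\frac{2e^{19\sigma^2}}{n^2}\,\E\|b_K^{A_1}\|_\Sigma^2,\qquad
\KL(P'\|Q_K)\le\frac{2e^{19\sigma^2}}{n^2}\,\E\|b_K^{Z_2}\|_\Sigma^2 .
\end{align}

The function $f^*(h)=\E\sup_{B_\rho(h)}X$ is integrable by \eqref{eq:X}. If $t_0\in K$ and $t\in B_\rho(t_0)\subset K^+$, then $X(t_0-s)/A(t_0)\le\eta(t)\sup_{B_\rho(t-s)}X$. Averaging over $t$ shows that
\[
b_K^A(s)\le C\int_{K^+}f^*(t-s)\,\eta(t)\d t .
\]
By \eqref{eq:eta}, $\E[\eta(t)\eta(t')]\le Ce^{3\sigma^2}$. As the kernel $\Sigma^2$ is non-negative, \eqref{eq:shift} gives
\[
\E\|b_K^A\|_\Sigma^2\le Ce^{3\sigma^2}\iint f^*(h)f^*(h')\langle\ind_{K^+-h},\ind_{K^+-h'}\rangle_\Sigma\d h\d h'\le Ce^{3\sigma^2}D(K^+)^2 .
\]
So both entropies in \eqref{eq:twoKL} are at most $Ce^{22\sigma^2}D(K^+)^2/n^2$. The bound on $\He$ follows from \eqref{eq:dist} and the triangle inequality. Contiguity follows by applying \eqref{eq:contig} twice.
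\end{proof}

We now prepare the proof of Theorem~\ref{thm:main} and work under its assumptions. Let $K=[0,L]^d$ with $L\ge1$, and write
\[
P=P_{n,K},\quad Q=Q_K,\quad D=D(K),\quad\Delta=D/n,\quad\Delta_0=1\vee\sigma^2 .
\]
All constants, including those in $O(\cdot)$, depend only on the laws of $X$ and $W$. The field $H(t)$ has the bounded, symmetric covariance function
\begin{align}\label{eq:R}
R(h)=\iint f(a)f(a')\big(e^{\Sigma(h-a+a')}-1\big)\d a\d a' ,
\end{align}
and we put $D_R^2=\int_K\int_KR(t-t')^2\d t\d t'$. For an observed field $M$ define
\[
U(t)=\ind_{\{M(t)\le1\}}-e^{-1},\qquad S=\int_KU(t)\d t,\qquad T=\int_K\int_KR(t-t')U(t)U(t')\d t\d t' .
\]
We will show that, for a combination of $S$ and $T$, the means under $P$ and $Q$ differ by an amount of order $D^2/n$, while the fluctuations are at most of order $D$.

\begin{Lemma}[Comparison of Norms]\label{lem:norms}
We have $R(o)>0$ and $D^2\asymp|K|+D_R^2$.
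\end{Lemma}

\begin{proof}
All powers of $\Sigma$ are positive semi-definite. Expanding the exponential in \eqref{eq:R} therefore gives $R(o)\ge\frac12\|f\|_\Sigma^2>0$. For every function $g\ge0$,
\begin{align}\label{eq:cube}
2^{-d}|K|\int_{\|h\|\le L/2}g(h)\d h\le\int_K\int_Kg(t-t')\d t\d t'\le|K|\int_{\|h\|\le\sqrt dL}g(h)\d h .
\end{align}
As $\Sigma$ is continuous with $\Sigma(o)>0$, this gives $D^2\ge c|K|$. The bound $|e^\Sigma-1|\le e^{\sigma^2}|\Sigma|$, Minkowski's inequality and \eqref{eq:shift} give $D_R\le e^{\sigma^2}D$.

It remains to bound $D$ from above. Under \eqref{eq:short}, \eqref{eq:cube} gives $D^2\le C|K|$. Under \eqref{eq:mono}, write $\Sigma(h)=\Sigma_0(\|h\|)$. Restricting \eqref{eq:R} to $a,a'\in B_\rho(o)$ shows that $R(h)\ge c\,\Sigma_0(\|h\|+2)$. For $\|h\|\ge2$ this is at least $c\,\Sigma(2\sqrt d\,h)$. Using both sides of \eqref{eq:cube},
\[
D^2\le C|K|\int_{\|h\|\le L/2}\Sigma(2\sqrt d\,h)^2\d h\le C(|K|+D_R^2).\qedhere
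\]
\end{proof}

For a fixed intensity $\psi$, the probability that $M_\psi\le1$ at $t$, and at both $t$ and $t'$, equals
\begin{align}\label{eq:void}
q_\psi(t)=e^{-\int f(t-s)\psi(s)\d s},\qquad q_\psi(t,t')=e^{-\int[f(t-s)+f(t'-s)-\mu_{t,t'}(s)]\psi(s)\d s},
\end{align}
respectively. Here
\begin{align}\label{eq:mu}
\mu_{t,t'}(s)=\E\min\{X(t-s),X(t'-s)\}\le\sqrt{f(t-s)f(t'-s)} .
\end{align}
By \eqref{eq:decay}, $\sqrt f$ is bounded and integrable.

\begin{Lemma}[Means]\label{lem:means}
We have $\E_QU(t)=0$ and $\E_PU(t)\asymp1/n$. If $\Delta\le\Delta_0$, then
\[
\E_PT-\E_QT=e^{-2}D_R^2/n+O(|K|/n).
\]
\end{Lemma}

\begin{proof}
Let $g\ge0$ with $a=\int g\le2$, and put $G=\int g\Psi$. Then $G-a\ge-2$ and $\E G^3\le8\,\E\Psi(o)^3$. A Taylor expansion gives, uniformly in $g$,
\begin{align}\label{eq:taylor}
\E e^{-\int g\bar\Psi_n}=e^{-a}\Big(1+\frac{\Var G}{2n^2}+O(n^{-3})\Big)^n=e^{-a}+e^{-a}\frac{\Var G}{2n}+O(n^{-2}).
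\end{align}
With $g=f(t-\cdot)$ we get $\E_PU(t)=e^{-1}R(o)/(2n)+O(n^{-2})$, while $\E_QU(t)=0$. Since $\Var H=R(o)>0$, \eqref{eq:margin} gives $\E_PU(t)\ge c/n$ for all $n$.

Next take $g=f(t-\cdot)+f(t'-\cdot)-\mu_{t,t'}$ and put $\theta(t,t')=\int\mu_{t,t'}\le1$. Then $a=2-\theta$ and $\Var G=2R(o)+2R(t-t')+O(\theta)$. Combining the two instances of \eqref{eq:taylor}, the terms in $R(o)$ cancel and
\[
\E_P[U(t)U(t')]-\E_Q[U(t)U(t')]=\frac{e^{-2}R(t-t')}{n}+O\Big(\frac{\theta(t,t')}n+\frac1{n^2}\Big).
\]
Multiply by $R(t-t')$ and integrate over $K\times K$. By \eqref{eq:mu}, $\int\theta(t,t')\d t'\le(\int\sqrt f)^2$. Moreover, $\int_K\int_K|R(t-t')|\d t\d t'\le|K|D_R\le C|K|n$. So both error terms contribute $O(|K|/n)$.
\end{proof}

The next proof combines a resampling argument, as used for random fields by \citet{evw}, with the Gaussian interpolation of Maurey and Pisier \citep{pisier}.

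\begin{Lemma}[Fluctuations]\label{lem:fluct}
The following bounds hold under both $P$ and $Q$.
\begin{enumerate}
\item For bounded measurable $a$, \ $\big\|\int_Ka\,(U-\E U)\big\|_6\le C(1+\Delta)^{1/2}\|a\|_{L^2(K)}$.
\item If $\Delta\le\Delta_0$, then $\|T-\E T\|_3\le CD$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Realize the field as $M_\psi$, with $\psi=\bar\Psi_n$ under $P$ and $\psi\equiv1$ under $Q$. Let $\Phi$ be $\int_KaU$ or $T$, and let $G(\psi)=\E_\psi\Phi$ be its expectation for fixed $\psi$. We first derive criteria for bounding $\Phi-G(\psi)$ and $G(\psi)-\E\Phi$ in $L^p$, for $p\in\{3,6\}$.

\emph{Randomness of the storms.} For $j\in\mathbb Z^d$, resample the storms with centres in $j+[0,1)^d$, keeping $\psi$ fixed. Denote the resulting quantities by $U^{(j)}$ and $\Phi^{(j)}$. If $U(t)\ne U^{(j)}(t)$, then an old or a new storm from this cell exceeds one at $t$. This has probability at most $2\int_{j+[0,1)^d}f(t-s)\d s$. Hence
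\begin{align}\label{eq:resample}
\|U(t)-U^{(j)}(t)\|_6\le\varepsilon(t-j),\qquad\varepsilon(h)=C(1+\|h\|)^{-\gamma/6}.
\end{align}
Since $\gamma>6d$, both $\int\varepsilon$ and $\sup_t\sum_j\varepsilon(t-j)$ are finite. Reveal $\psi$ first and then the cells one by one. The martingale difference of $\Phi$ at cell $j$ is a conditional expectation of $\Phi-\Phi^{(j)}$. By \eqref{eq:burk} and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:critP}
\|\Phi-\Phi^{(j)}\|_p\le\int_K\varepsilon(t-j)v(t)\d t\ \text{ for all }j\quad\Longrightarrow\quad\|\Phi-G(\psi)\|_p\le C\|v\|_{L^2(K)} .
\end{align}

\emph{Randomness of the intensity.} This part is needed only under $P$. Let $W_1,\dots,W_n$ be the Gaussian fields behind $\bar\Psi_n$, and let $W_i'$ be independent copies. For $\vartheta\in[0,\pi/2]$ put
\[
W_i^\vartheta=W_i\sin\vartheta+W_i'\cos\vartheta,\qquad\Psi_i^\vartheta=e^{W_i^\vartheta-\sigma^2/2},\qquad\psi_\vartheta=\frac1n\sum_i\Psi_i^\vartheta .
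\]
For fixed $\vartheta$, the fields $W_i^\vartheta$ and their $\vartheta$-derivatives $\dot W_i^\vartheta$ are $2n$ independent copies of $W$. The function $G$ is an integral of the exponentials \eqref{eq:void}, and $\E|\dot\psi_\vartheta(s)|$ is bounded. By Fubini's theorem, $G(\psi_\vartheta)$ is thus almost surely absolutely continuous in $\vartheta$ and may be differentiated under the integrals. We check below that the derivative has the form
\begin{align}\label{eq:deriv}
\int_{\R^d}I(h)\d h,\qquad I(h)=\int_Kk_{\psi_\vartheta}(t,h)\,\dot\psi_\vartheta(t-h)\d t,\qquad|k_\psi(t,h)|\le\sqrt{f(h)}\,\zeta_\psi(t),
\end{align}
for suitable $k$ and $\zeta$. Here $\dot\psi_\vartheta=n^{-1}\sum_i\Psi_i^\vartheta\dot W_i^\vartheta$. Given all $W_i^\vartheta$, the variable $I(h)$ is centred Gaussian. By the Cauchy--Schwarz inequality on $K\times K$, its conditional variance is at most
\[
\frac{D}{n^2}\sum_{i=1}^n\int_Kf(h)\,\zeta_{\psi_\vartheta}(t)^2\,\Psi_i^\vartheta(t-h)^2\d t .
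\]
The inequalities of Minkowski and H\"older give $\|I(h)\|_p^2\le C\Delta f(h)\int_K\|\zeta_{\bar\Psi_n}(t)\|_{2p}^2\d t$. By Jensen's inequality, $\|G(\bar\Psi_n)-\E\Phi\|_p\le\|G(\psi_{\pi/2})-G(\psi_0)\|_p$. Integrating $\|I(h)\|_p$ over $h$ and $\vartheta$ therefore yields
\begin{align}\label{eq:critG}
\|G(\bar\Psi_n)-\E\Phi\|_p^2\le C\Delta\int_K\|\zeta_{\bar\Psi_n}(t)\|_{2p}^2\d t .
\end{align}

\emph{Proof of (a).} Take $\Phi=\int_KaU$ and $p=6$. By \eqref{eq:resample}, criterion \eqref{eq:critP} applies with $v=|a|$. Further, \eqref{eq:deriv} holds with $k_\psi(t,h)=-a(t)q_\psi(t)f(h)$ and $\zeta_\psi=C|a|$, so \eqref{eq:critG} applies as well.

\emph{Proof of (b).} Take $\Phi=T$ and $p=3$, and write $RU(t)=\int_KR(t-t')U(t')\d t'$. By (a) and Lemma~\ref{lem:means},
\[
v(t):=\|RU(t)\|_6\le C\big(1+|K|^{1/2}/n\big)\|R(t-\cdot)\|_{L^2(K)} .
\]
Lemma~\ref{lem:norms} gives $|K|^{1/2}/n\le C\Delta_0$, and hence $\|v\|_{L^2(K)}\le CD_R\le CD$. By the symmetry of $R$,
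\[
T-T^{(j)}=\int_K\big(U-U^{(j)}\big)\big(RU+RU^{(j)}\big)\d t .
\]
Since $U^{(j)}$ has the law of $U$, H\"older's inequality shows that \eqref{eq:critP} applies with $2v$. Thus $\|T-G(\psi)\|_3\le CD$. Next,
\[
G(\psi)=\int_K\int_KR(t-t')\big[q_\psi(t,t')-2e^{-1}q_\psi(t)+e^{-2}\big]\d t\d t' .
\]
Differentiating \eqref{eq:void} and using symmetry, we obtain the form \eqref{eq:deriv} with
\[
k_\psi(t,h)=-2f(h)\,\E_\psi\big[\ind_{\{M_\psi(t)\le1\}}RU(t)\big]+\int_KR(t-t')\,q_\psi(t,t')\,\mu_{t,t'}(t-h)\d t' .
\]
By \eqref{eq:mu} we may take $\zeta_\psi(t)=C(1+\E_\psi|RU(t)|)$, and then $\|\zeta_{\bar\Psi_n}(t)\|_6\le C(1+v(t))$. So the right-hand side of \eqref{eq:critG} is at most $C(|K|+D^2)\le CD^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} The set $K^+$ is covered by $3^d$ translates of $K$. The triangle inequality for $\|\cdot\|_\Sigma$ gives $D(K^+)\le3^dD$, so Theorem~\ref{thm:upper} yields $\He(P,Q)\le C\Delta$ for $n\ge2$. This extends to $n=1$, because $D\ge c$ and always $\He\le\sqrt2$.

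\emph{Lower bound.} First let $\Delta\le\Delta_0$. Put $F=(T-\E_QT+C_0S)/D$ with a sufficiently large constant $C_0$. Then $\E_QF=0$, and Lemmas~\ref{lem:norms} and~\ref{lem:means} give
\[
\E_PF\asymp\frac{D_R^2+|K|}{nD}\asymp\Delta .
\]
Together with Lemma~\ref{lem:fluct}, this shows that $\E_P|F|^3+\E_Q|F|^3\le C$. Let $p,q$ be densities of $P,Q$. H\"older's inequality with three equal exponents yields
\[
c\Delta^3\le\Big(\int|F|\,|p-q|\Big)^3\le\int|p-q|\cdot\int(\sqrt p-\sqrt q)^2\cdot\int|F|^3(\sqrt p+\sqrt q)^2\le C\,\TV(P,Q)\,\Delta^2 .
\]
The last step uses the upper bound on $\He$. Hence $\TV(P,Q)\ge c\Delta$.

Now let $\Delta>\Delta_0$. The function $L'\mapsto D([0,L']^d)$ is continuous and is at most $\sigma^2$ at $L'=1$. So there is $L'\in[1,L]$ with $D([0,L']^d)=n\Delta_0$. Restricting both fields to $[0,L']^d$ gives $\TV(P,Q)\ge c\Delta_0\ge c$.

\emph{The square integrable case.} We saw in Lemma~\ref{lem:norms} and its proof that $D^2\asymp|K|$ under \eqref{eq:short}. Apply Chebyshev's inequality under $P$ and $Q$ to the event $\{S>\frac12\E_PS\}$. By Lemmas~\ref{lem:means} and~\ref{lem:fluct}(a),
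\[
1-\TV(P,Q)\le\frac{4(\Var_PS+\Var_QS)}{(\E_PS)^2}\le C\,\frac{(1+\Delta)n^2}{|K|}\le C\,\frac{1+\Delta}{\Delta^2}.
\]
This gives $1-\TV(P,Q)\le C/\Delta$ for $\Delta\ge1$. For $\Delta<1$ that bound is trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crit}]
By \eqref{eq:dist}, the distance in (a) tends to zero if and only if $k_n\He^2(P_{n,K_n},Q_{K_n})\to0$. So (a) and the first claim of (b) follow from Theorem~\ref{thm:main}. Along any subsequence with $|K_n|/n^2\to\infty$, the same theorem gives $\TV\to1$, which excludes contiguity. Along any subsequence with $|K_n|=O(n^2)$, Theorem~\ref{thm:upper} gives contiguity, which excludes $\TV\to1$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:df}]
Put $a=\int b_K^y$. The two probabilities equal $\E\exp(-\int b_K^y\bar\Psi_n)$ and $e^{-a}$. By Jensen's inequality and stationarity, the first lies between $e^{-a}$ and $\E e^{-a\bar\Psi_n(o)}$. The second derivative of $x\mapsto e^{-ax}$ is decreasing, and hence so is the ratio
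\[
\frac{e^{-ax}-e^{-a}+ae^{-a}(x-1)}{(x-1)^2}.
\]
Its value at $x=0$ is at most one. Therefore $\E e^{-a\bar\Psi_n(o)}-e^{-a}\le\Var\bar\Psi_n(o)=(e^{\sigma^2}-1)/n$.
\end{proof}

\end{document}
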